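# Online Kernel-based Subspace Tracking: Global Convergence and Exact Rates on a Slowly Growing Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based features can be extracted from a data stream by stochastic gradient descent on a regularized low-rank factorization of the lifted data. The existing guarantee for this tracker is asymptotic stationarity, under the hypothesis that the iterates stay bounded. The present work shows that, for bounded kernels, the gradient vanishes exactly when the iterates are *unbounded*, and determines the growth of the iterates and the decay of the gradient with their constants. For regular stepsize rules and nondegenerate data, the tracked subspace is proved to converge almost surely to a principal subspace, from every full-rank initialization and without an eigengap. Given a gap, the exact exponent of the subspace error is found. At rank $r$ it is below $1/r$ for the largest stepsize previously allowed, whereas a rule that needs no spectral information attains $1/2$. Global convergence survives when only $n^{\epsilon}$ vectors are stored, and for Gaussian kernels on a cube the exponent $1/2$ survives with polylogarithmic memory.

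## I. Introduction

Kernel methods model nonlinear structure by lifting data to a Hilbert space, at a cost that grows quickly with the number of samples. Sheikholeslami, Berberidis and Giannakis [1] reduce this cost by fitting a rank-$r$ factor to the lifted data online, with one ridge regression and one stochastic gradient descent (SGD) step per datum. Their main convergence result [1, Prop. 2] asserts that the gradient of the empirical cost tends to zero almost surely, provided that the data are i.i.d. and the iterates are bounded. It gives no rate, does not identify the limit, and concerns the tracker that stores every datum.

That analysis follows the surrogate method of Mairal et al. [2]. Mardani et al. [3] analyzed the finite-dimensional tracker in the same way, assuming that the iterates lie in a compact set. Lyu [4] later obtained stationarity rates for stochastic majorization-minimization over constrained finite-dimensional parameter sets. An unregularized relative of the tracker was derived and tested by Amid and Warmuth [5].

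Global guarantees are known for other streaming methods. Oja's iteration has finite-sample bounds from a random start [6]–[8], and it has been kernelized through random features [9]. Batch Nyström kernel PCA is analyzed in [10]. The analyses of Oja's iteration use that its subspace is a product of data matrices applied to the initial one. This structure is absent in [1], where each update is preconditioned by the Gram matrix of the current iterate. General theorems on avoiding saddle points [11]–[13] do not apply directly either, because the iterates of [1] turn out to leave every bounded set, and their stepsizes may depend on the whole past.

The present work determines the asymptotic behavior of the tracker, which is recalled in Section II. Section III-A removes the boundedness hypothesis for every stepsize sequence admitted in [1], and gives the exact decay of the gradient. Section III-B strengthens stationarity to global optimality. Section III-C finds exact convergence exponents, and a stepsize with subspace error $n^{-1/2+o(1)}$. Section IV carries these guarantees over to a slowly growing budget. The longer proofs are in the Appendix.

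## II. Preliminaries and Problem Statement

Let $x_n\in\mathbb R^D$ be lifted to $\phi_n=\phi(x_n)$ in a separable real Hilbert space, with kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$.

**(A1)** *The data are i.i.d., and $\kappa(x,x)\le1$.*

Let $\mathcal H$ be the closed span of the support of the law of $\phi_n$, and let $r<\dim\mathcal H\le\infty$. On $\mathcal H$ the operator $C=\mathbb E[\phi_n\phi_n^*]$ is injective, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and orthonormal eigenvectors $u_i$. A rank-$r$ orthogonal projector $P$ is called *principal* if $\operatorname{tr}(CP)=\sum_{i\le r}\sigma_i$. Put $S=\sum_{i\le r}\sqrt{\sigma_i}$ and $\hat C_n=n^{-1}\sum_{\nu\le n}\phi_\nu\phi_\nu^*$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm. Constants implied by $O(\cdot)$ and $\lesssim$ may depend on the outcome unless they are called deterministic.

For $\lambda>0$ and $L:\mathbb R^r\to\mathcal H$, the cost of [1] is

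$$
\begin{aligned}
F_n(L)&=\frac1{2n}\sum_{\nu\le n}\min_q\big\{\|\phi_\nu-Lq\|^2+\lambda\|q\|^2\big\}+\frac{\lambda}{2n}\|L\|^2\\
&=\tfrac12\operatorname{tr}\hat C_n-\tfrac12\operatorname{tr}\big(\hat C_nL(L^*L+\lambda I)^{-1}L^*\big)+\frac{\lambda}{2n}\|L\|^2 .
\end{aligned}\tag{1}
$$

For $n\ge2$ the tracker performs the updates

$$
\begin{aligned}
q_n&=(L_{n-1}^*L_{n-1}+\lambda I)^{-1}L_{n-1}^*\phi_n,\\
L_n&=\Big(1-\frac{\lambda\mu_n}{n}\Big)L_{n-1}+\mu_n(\Pi_n\phi_n-L_{n-1}q_n)q_n^\top ,
\end{aligned}\tag{2}
$$

where $\mu_n=1/\Gamma_n$ and $\Gamma_n=\gamma_1+\dots+\gamma_n$. With $\Pi_n=I$, this is the recursion of [1, Alg. 2 and Prop. 2]. The projectors $\Pi_n$ will implement the budget.

**(A2)** *$L_1$ is deterministic and has rank $r$. The $\Pi_n$ are deterministic orthogonal projectors with increasing ranges that contain the range of $L_1$. For some $\omega\in(0,1/2]$,*
$$\delta_n:=\|(I-\Pi_n)C\|\le n^{-\omega+o(1)}.$$

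**(A3)** *$\gamma_1\ge\lambda$ is a constant, and $\gamma_n$ is measurable with respect to $\mathcal F_n=\sigma(\phi_2,\dots,\phi_n)$. For a constant $a>0$, either*

- *(a) $\gamma_n\ge a\|q_n\|^2+\lambda/n$ for all $n\ge2$; or*
- *(b) $\gamma_n\ge a/\log^2n$ for all $n\ge2$.*

The stepsize condition of [1, Prop. 2] is (A3a) with $a=1$. The unbudgeted tracker satisfies (A2) with $\omega=1/2$. Random $L_1$ and $\Pi_n$ that are independent of $\{x_n\}_{n\ge2}$ are covered by conditioning.

A Hilbert-valued martingale with increments bounded by $b$ has norm at least $t$ at time $n$ with probability at most $2e^{-t^2/(2nb^2)}$ [14, Thm. 3.5]. It is therefore $O(n^{1/2+o(1)})$ almost surely. In particular, $\|\hat C_n-C\|\le n^{-1/2+o(1)}$. It follows that, uniformly in $L$,

$$
F_n(L)-\inf F_n=\frac12\Big[\sum_{i\le r}\sigma_i-\operatorname{tr}\big(CL(L^*L+\lambda I)^{-1}L^*\big)\Big]+\frac{\lambda\|L\|^2}{2n}+O(n^{-1/2+o(1)}).\tag{3}
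$$

Indeed, the two explicit terms are nonnegative, and both are $O(n^{-1/2})$ at $L=n^{1/4}[u_1,\dots,u_r]$.

**Remark 1.** A kernel with $\kappa(x,x)\le b^2$ is reduced to (A1) by passing to $\phi/b$, $L/\sqrt b$, $\lambda/b$ and $\gamma_n/b$. If $L_1$ has rank $r'<r$, then every $q_n$ lies in its row space, and (2) is the rank-$r'$ recursion. The results below then hold with $r'$ in place of $r$. This applies to the initialization in [1, Alg. 2], which has rank one.

## III. Convergence Analysis

Let $P_n$ be the orthogonal projector onto the range of $L_n$, and put

$$\tau_n=\mu_1+\dots+\mu_n,\qquad s_n=(4\lambda\tau_n)^{1/4}.$$

### A. Stationarity without bounded iterates

**Proposition 1.** *Under (A1)–(A3), the following holds almost surely.*

*(i) If $\sum_n\mu_n<\infty$, then $L_n$ converges, and $\nabla F_n(L_n)$ converges to a nonzero limit.*

*(ii) If $\sum_n\mu_n=\infty$, then $P_n$ converges in norm to a rank-$r$ projector $P_\infty$ that commutes with $C$, and $\|P_n-P_\infty\|=o(\tau_n^{-k})$ for every $k$. Moreover, $L_n/s_n$ converges to an operator $\Lambda_\infty$ with $\Lambda_\infty\Lambda_\infty^*=C^{1/2}P_\infty$. With $S_\infty=\operatorname{tr}(C^{1/2}P_\infty)$,*

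$$
\|L_n\|^2\sim2S_\infty\sqrt{\lambda\tau_n},\qquad
\|\nabla F_n(L_n)\|^2\sim\frac{\sqrt\lambda\,S_\infty}{8\,\tau_n^{3/2}} .\tag{4}
$$

*Proof:* See Appendices A and B. ∎

**Remark 2.** The conclusion of [1, Prop. 2] thus holds if and only if $\sum\mu_n=\infty$, while its boundedness hypothesis holds if and only if $\sum\mu_n<\infty$. Proposition 1 therefore corrects that statement as well as sharpening it. The penalty on $L$ in (1) fades like $1/n$ and the penalty on $q$ does not, so the cost rewards ever larger factors. A growing norm in turn damps the effective stepsize, a mechanism known from scale-invariant models [15].

### B. Global optimality

Two further assumptions identify the limit. Note that $\|q_n\|^2\le1/(4\lambda)$.

**(A4)** *For $n\ge2$, $\gamma_n$ is a deterministic function of $n$ and $\|q_n\|^2$. This function is bounded, and it is Lipschitz in $\|q_n\|^2\in[0,1/(4\lambda)]$ uniformly in $n$.*

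**(A5)** *If $u,v$ are eigenvectors of $C$ with different eigenvalues, then $\mathbb E[\langle\phi_n,u\rangle^2\langle\phi_n,v\rangle^2]>0$.*

Assumption (A4) covers the largest stepsize allowed in [1], as well as all bounded deterministic sequences $\gamma_n$. Assumption (A5) holds for Gaussian and polynomial kernels whenever the data have a density, since a nonzero real analytic function vanishes only on a null set. It cannot be dropped. If $\phi_n$ takes two orthonormal values with unequal probabilities, and $L_1$ is the rarer one, then $P_n$ never moves.

**Proposition 2.** *Under (A1)–(A5), and for every rank-$r$ initialization, $P_n$ converges almost surely to a principal projector. Relations (4) hold with $S_\infty=S$, and*

$$F_n(L_n)-\inf_LF_n(L)\sim\frac{\sqrt\lambda\,S}{4\sqrt{\tau_n}}\to0 .\tag{5}$$

*Proof:* See Appendices C and D. ∎

No eigengap is needed. The proof resamples a single late datum. On the one hand, such a change has a vanishing effect on any measurable function of the stream. On the other hand, the recursion amplifies it near a nonprincipal subspace. Comparing two coupled runs near a saddle is an idea used by Jin et al. [16] for perturbed gradient descent. Here no perturbation is injected, and the same comparison also gives lower bounds on the rate.

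### C. Exact rates

Consider three rules, each of which satisfies (A3) and (A4):

$$
\text{(R1)}\ \ \gamma_n=a\|q_n\|^2+\lambda/n,\qquad
\text{(R2)}\ \ \gamma_n=\gamma>0,\qquad
\text{(R3)}\ \ \gamma_n=1/\log^2n .
$$

Rule (R1) with $a=1$ is the equality case of [1, Prop. 2]. Rule (R2) gives the stepsize of order $1/n$ used in the synthetic tests of [1].

**Proposition 3.** *Assume (A1), (A2) with $\omega=1/2$, (A5), and $\sigma_r>\sigma_{r+1}$. Let $P_*$ be the principal projector, and let $g=(\sigma_r-\sigma_{r+1})/\sqrt{\sigma_r}$. Almost surely,*

$$
\begin{aligned}
\limsup_n\frac{\log\|P_n-P_*\|}{\log n}&=-\min\Big\{\frac g{aS},\frac12\Big\}&&\text{under (R1)},\\
\limsup_n\frac{\log\|P_n-P_*\|}{\sqrt{\log n}}&=-\frac g{\sqrt{\lambda\gamma}}&&\text{under (R2)},\\
\limsup_n\frac{\log\|P_n-P_*\|}{\log n}&=-\frac12&&\text{under (R3)}.
\end{aligned}
$$

*If $\omega<1/2$, the first and third relations hold as upper bounds, with $\omega$ in place of $1/2$.*

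*Proof:* See Appendix E. ∎

Since $S\ge r\sqrt{\sigma_r}$, we have $g/S<1/r$. For $r\ge2$, the equality case of [1] therefore never reaches the parametric exponent $1/2$, and (R2) reaches no polynomial rate at all. Rule (R3) attains $1/2$ without any knowledge of the spectrum.

The cost itself converges much more slowly than the subspace, and no stepsize admitted in [1] can repair this.

**Proposition 4.** *Under (A1), (A2) and (A3a), almost surely*

$$\liminf_n\ (\log n)\big(F_n(L_n)-\inf F_n\big)\ge aS^2/4 .$$

*Under (R1) and (A5), the limit exists and equals $aS^2/4$.*

*Proof:* Let $m_1\ge\dots\ge m_r$ be the eigenvalues of $L_n^*L_n$. By von Neumann's trace inequality and the Cauchy–Schwarz inequality, the bracket in (3) is at least

$$\sum_{i\le r}\frac{\lambda\sigma_i}{m_i+\lambda}\ge\frac{\lambda S^2}{\|L_n\|^2+r\lambda}.$$

Bound (11) in the Appendix gives $\|L_n\|^2\le(2\lambda/a)\log n+O(1)$, which proves the first claim. The second follows from (5) and (24). ∎

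## IV. Subspace Tracking on a Budget

### A. Choice of landmarks

Build $L_1$ from $r$ lifted points. Let $\Pi_n$ project onto the span of these and of the first $B_n$ members of a sequence of lifted landmarks.

**Proposition 5.** *(i) Assume (A1) and let $\epsilon\in(0,1]$. Draw the landmarks i.i.d. from the data distribution, independently of the stream, and take $B_n=\lceil n^\epsilon\rceil$. Then (A2) holds almost surely with $\omega=\epsilon/2$.*

*(ii) Let the kernel be Gaussian, and let the data have a density supported in a cube. Choose each landmark as a point of the cube whose lift is farthest from the span of the previous landmarks, and take $B_n=\lceil\log^{D+1}n\rceil$. Then (A2) holds with $\omega=1/2$, and so does (A5). In particular, if $\sigma_r>\sigma_{r+1}$, rule (R3) gives $\|P_n-P_*\|\le n^{-1/2+o(1)}$ almost surely.*

*Proof:* In (i), $I-\Pi_n$ annihilates the empirical covariance $\tilde C$ of the landmarks. Hence $\delta_n\le\|C-\tilde C\|\le B_n^{-1/2+o(1)}$.

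In (ii), analyticity gives (A5), and shows that $\mathcal H$ is the entire reproducing kernel Hilbert space. The selection rule is the $P$-greedy algorithm. For the Gaussian kernel on a cube it satisfies $\sup_x\|(I-\Pi_n)\phi(x)\|\le c_1\exp(-c_2B_n^{1/D})$, with constants $c_1,c_2>0$ [17, Thm. 8(b)]. This supremum bounds $\delta_n$. ∎

### B. Complexity analysis

Let $B=B_n+r$. The tracker stores $B$ points, the Cholesky factor of their kernel matrix, and the coordinates of $L_n$ in the associated orthonormal basis. Linearly dependent landmarks are skipped. The coordinates of $\Pi_n\phi_n$ require $B$ kernel evaluations and one triangular solve, and $L_n^*L_n$ has the rank-one update (6) below. Apart from landmark selection, a datum costs $O(BD+B^2+r^3)$ operations, and the memory is $O(BD+B^2)$. In Proposition 5(ii), both are polylogarithmic in $n$ for fixed $D$ and $r$.

## V. Concluding Remarks

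The online kernel subspace tracker becomes stationary only by letting its factor grow, and the growth follows an explicit law. Under (A4) and (A5), it reaches the global optimum from every full-rank start, with an exponent determined by the spectrum and the stepsize. These guarantees are asymptotic. They cover the parametric update of [1] and budgets that grow slowly. The nonparametric update of [1], and its removal heuristics for a fixed budget, are not analyzed here.

## VI. Appendix

### A. One-step identities and decay of the stepsize

Put $M_n=L_n^*L_n$ and $f_n=\operatorname{tr}(CP_n)\in(0,1]$. Within step $n$, write $L,M,P$ for $L_{n-1},M_{n-1},P_{n-1}$, and $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. Define

$$
N=P(LL^*+\lambda I)^{-1}P,\quad z_n=N\phi_n,\quad h_n=(\Pi_n-P)\phi_n,\quad R_n=(\Pi_n-P)CP,
$$
$$
d_n=\operatorname{tr}(R_nNR_n^*),\qquad \rho_n=1-\frac{\lambda\mu_n}n\ge\frac12,\qquad \tilde\mu_n=\frac{\mu_n}{\rho_n+\lambda\mu_n\|z_n\|^2}\le2\mu_n .
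$$

By induction $\Pi_nL=L$, so $\Pi_n-P$ is a projector. The residual $e_n=\Pi_n\phi_n-Lq_n$ equals $h_n+\lambda z_n$ and has norm at most one. Also $q_n=L^*z_n$, $L^*e_n=\lambda q_n$ and $\|z_n\|^2=q_n^\top M^{-1}q_n$. Therefore

$$M_n=\rho_n^2M+\big(2\lambda\rho_n\mu_n+\mu_n^2\|e_n\|^2\big)q_nq_n^\top ,\tag{6}$$

and every $L_n$ has rank $r$. Since $q_n^\top Mq_n\le1$, squaring (6) gives $\|M_n\|^2\le\|M\|^2+O(\mu_n)$. Hence

$$\|M_n\|\lesssim\sqrt{\tau_n},\qquad\|R_n\|^2\lesssim\sqrt{\tau_n}\,d_n .\tag{7}$$

With $V=P+\tilde\mu_nh_nz_n^*$, we have $L_n=V(\rho_nP+\lambda\mu_nz_nz_n^*)L$. Thus $P_n=V(V^*V)^\dagger V^*$, where $V^*V=P+\tilde\mu_n^2\|h_n\|^2z_nz_n^*$. This yields

$$P_n=P+\tilde\mu_n(h_nz_n^*+z_nh_n^*)+O(\tilde\mu_n^2\|z_n\|^2),\qquad \mathbb E_{n-1}[h_nz_n^*]=R_nN,\tag{8}$$

$$(1+\tilde\mu_n^2\|z_n\|^2)f_n\ge f_{n-1}+2\tilde\mu_n\langle h_n,Cz_n\rangle .\tag{9}$$

Finally,

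$$|\tilde\mu_n-\mu_{n-1}|\le(\mu_{n-1}-\mu_n)+2\lambda\mu_n^2\big(n^{-1}+\|z_n\|^2\big).\tag{10}$$

**Lemma 1.** *Under (A1)–(A3), $\mu_n=O(n^{-1}\log^3n)$ almost surely. Hence $\tau_n=O(\log^4n)$.*

*Proof:* This is immediate under (A3b), so assume (A3a). The main task is to exclude $f_n\to0$, which compactness does not rule out in infinite dimensions.

**Step 1.** Let $A_n=\lambda+a\sum_{\nu=2}^n\|q_\nu\|^2$, so that $A_n\le\Gamma_n$ and $A_n=O(n)$. Comparison with integrals gives $\sum_{\nu=2}^n\mu_\nu\|q_\nu\|^2\le a^{-1}\log(A_n/\lambda)$ and $\sum_{\nu\ge2}\mu_\nu^2\|q_\nu\|^2\le1/(a\lambda)$. By (6),

$$\operatorname{tr}M_n\le\frac{2\lambda}a\log\frac{A_n}\lambda+\operatorname{tr}M_1+\frac1{a\lambda}.\tag{11}$$

Again by (6), $\det M_n\ge\rho_n^{2r}(1+2\lambda\mu_n\|z_n\|^2)\det M$. Here $\rho_n\ge\Gamma_{n-1}/\Gamma_n$ and $\mu_n\|z_n\|^2\le\lambda^{-3}$. Taking logarithms, summing, and using (11) gives the first of the bounds

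$$\sum_{\nu=2}^n\mu_\nu\|z_\nu\|^2\lesssim\log\frac{e\Gamma_n}\lambda,\qquad
\sum_{\nu>n}\mu_\nu^2\|z_\nu\|^2\lesssim\frac1{\Gamma_n}\log\frac{e\Gamma_n}\lambda .\tag{12}$$

The second follows from the first by grouping the indices with $2^j\Gamma_n\le\Gamma_\nu<2^{j+1}\Gamma_n$. The constants are deterministic.

Put $b_n=\tilde\mu_n^2\|z_n\|^2+|\tilde\mu_n-\mu_{n-1}|/\lambda$. We have $\Gamma_k\ge\lambda\log k$ and $\sum_{n>k}\lambda\mu_n^2/n\le\sum_{n>k}\gamma_n/\Gamma_n^2\le\mu_k$. So (10) and (12) bound $\sum_{n>k}b_n$ by a deterministic sequence that tends to zero.

**Step 2.** Let $U=\langle h_n,Cz_n\rangle/f_{n-1}=\langle\phi_n,R_nN\phi_n\rangle/f_{n-1}$. Since $\mathbb E_{n-1}\|P\phi_n\|^2=f_{n-1}$,

$$\mathbb E_{n-1}U=\frac{d_n}{f_{n-1}},\qquad \mathbb E_{n-1}U^2\le\frac{\|R_nN\|^2}{f_{n-1}}\le\frac{\mathbb E_{n-1}U}{\lambda}.$$

Fix $k$ so large that $\theta=\theta_k:=16/(\lambda^2\log k)\le1$. For all real $\xi$,
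$$(1+\xi)_+^\theta\ge1+\theta\xi-\xi^2 .$$
This follows from Taylor's formula for $\xi\ge0$ and from the binomial series for $-1<\xi<0$. For $\xi\le-1$ the right side is negative.

For $n>k$ take $\xi=2\tilde\mu_nU$. Using $|\tilde\mu_n-\mu_{n-1}|\le\mu_{n-1}\le\theta\lambda/16$ and $2|U|\le\lambda U^2+1/\lambda$, we get

$$\theta\xi-\xi^2\ge2\theta\mu_{n-1}(U-\lambda U^2)-|\tilde\mu_n-\mu_{n-1}|/\lambda .$$

Together with (9), this gives

$$f_n^\theta+b_n\ge f_{n-1}^\theta\big(1+2\theta\mu_{n-1}(U-\lambda U^2)\big).$$

Thus $f_n^\theta+\sum_{k<\nu\le n}b_\nu$, $n\ge k$, is a bounded submartingale. Consequently $f_n$ has a limit $f_\infty$, and

$$\Pr(f_\infty>0\mid\mathcal F_k)\ge\mathbb E[f_\infty^{\theta_k}\mid\mathcal F_k]\ge f_k^{\theta_k}-o(1).$$

On $\{f_\infty=0\}$, the left side tends to zero by Lévy's zero-one law, so $\log f_k/\log k\to-\infty$. Then $\sum\mathbb E_{n-1}\|z_n\|\le\sum\sqrt{f_{n-1}}/\lambda<\infty$, and hence $\sum\|z_n\|<\infty$ almost surely on this event. By (8), $P_n$ converges in norm to a rank-$r$ projector $P_\infty$ with $\operatorname{tr}(CP_\infty)=0$. This contradicts the injectivity of $C$. Therefore $f_\infty>0$ almost surely.

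**Step 3.** By (11), $\mathbb E_{n-1}\|z_n\|^2\ge f_{n-1}/(\lambda+\operatorname{tr}M)^2\gtrsim\log^{-2}n$. The martingale bound of Section II then gives $\sum_{\nu=2}^n\|z_\nu\|^2\gtrsim n/\log^2n$. By (12), the same sum is $O(\Gamma_n\log(e\Gamma_n/\lambda))$. Hence $\Gamma_n\gtrsim n/\log^3n$. ∎

### B. Proof of Proposition 1

Differentiating (1) gives

$$\nabla F_n(L)=-\lambda(LL^*+\lambda I)^{-1}\hat C_n(LL^*+\lambda I)^{-1}L+\frac\lambda nL.\tag{13}$$

By Lemma 1, $\prod\rho_n>0$. So (6) keeps $M_n$ above a positive multiple of $I$.

If $\sum\mu_n<\infty$, then $L_n$ is bounded by (7) and has increments $O(\mu_n)$. It converges to a nonzero limit. The limit of (13) is then nonzero because $C$ is injective, which proves (i). From now on, suppose that $\tau_n\to\infty$.

**Step 1 (negligible terms).** Call a sequence $\epsilon_n$ *negligible* if $\sum\tau_n^k\epsilon_n$ converges for every integer $k\ge0$. By Abel summation, the tails $\sum_{\nu>n}\epsilon_\nu$ are then $o(\tau_n^{-k})$ for all $k$. The following terms are negligible.

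- Terms $O(\mu_nn^{-c})$ with $c>0$, and terms $O(\mu_{n-1}-\mu_n)$. This follows from Lemma 1, summing over dyadic blocks.
- Terms that are $O(\mu_n\tau_n^{-k})$ for all $k$, because $\sum\mu_n/\tau_n^2<\infty$.
- Terms $\mu_n\xi_n$, where $\xi_n$ are bounded martingale differences. Indeed, $\sum\tau_{n-1}^k\mu_{n-1}\xi_n$ has finite predictable quadratic variation, and $\sum|\tau_n^k\mu_n-\tau_{n-1}^k\mu_{n-1}|<\infty$.

Hence (8) and (10) give

$$P_n=P+\mu_n(R_nN+NR_n^*)+\text{negl.},\qquad f_n=f_{n-1}+2\mu_nd_n+\text{negl.}\tag{14}$$

Since $f_n$ is bounded, $\sum\mu_nd_n<\infty$, and $f_n$ converges to some $f_\infty$.

**Step 2 (a one-sided gradient inequality).** Inequalities of Łojasiewicz type are a standard route to convergence of SGD [18]. A one-sided version holds here, even in infinite dimensions. We claim that there is a constant $K$ such that every rank-$r$ projector $P$ with $\operatorname{tr}(CP)$ close enough to $f_\infty$ satisfies

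$$f_\infty-\operatorname{tr}(CP)\le K\|(I-P)CP\|^2.\tag{15}$$

Otherwise there are projectors $P^j$ with $\operatorname{tr}(CP^j)\to f_\infty$ and $f_\infty-\operatorname{tr}(CP^j)>j\zeta_j^2$, where $\zeta_j=\|(I-P^j)CP^j\|$. Let $\beta_1^j,\dots,\beta_r^j\ge0$ be the eigenvalues of $P^jCP^j$ on the range of $P^j$, with unit eigenvectors $v_i^j$. Then $\|(C-\beta_i^jI)v_i^j\|\le\zeta_j$. Pass to a subsequence on which $\beta_i^j\to\beta_i$, so that $\sum_i\beta_i=f_\infty$.

If $\beta_i=0$, then $\beta_i-\beta_i^j\le0$. If $\beta_i>0$, then $C$ has no spectrum in $(\beta_i-2c_i,\beta_i)$ for some $c_i>0$. As in Temple's inequality, evaluate the nonnegative operator $(C-\beta_iI)(C-(\beta_i-2c_i)I)$ at $v_i^j$. This gives

$$(\beta_i-\beta_i^j)\big(2c_i-(\beta_i-\beta_i^j)\big)\le\zeta_j^2 ,$$

so $\beta_i-\beta_i^j\le\zeta_j^2/c_i$ for large $j$. Summing over $i$ gives a contradiction, and (15) follows.

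**Step 3 (convergence of the subspace).** Let $V_n=f_\infty-f_n$. Since $\|(I-P)CP\|^2\le\|R_n\|^2+\delta_n^2$, relations (7) and (15) give $V_{n-1}\le K'(\sqrt{\tau_n}\,d_n+\delta_n^2)$ for large $n$. Also $0\le\tau_n^k-\tau_{n-1}^k\le k\tau_n^{k-1}\mu_n$. By (14), for large $n$,

$$\tau_n^kV_n-\tau_{n-1}^kV_{n-1}\le-\tau_n^k\mu_nd_n+(\text{term of a convergent series}).$$

Summing (14) from $n+1$ to infinity shows that $\tau_n^kV_n\ge-o(1)$. Hence $\sum\tau_n^k\mu_nd_n<\infty$ for all $k$. By (7) and the Cauchy–Schwarz inequality,

$$\sum\tau_n^k\mu_n\|R_n\|\le\Big(\sum\mu_n\tau_n^{-2}\Big)^{1/2}\Big(\sum\tau_n^{2k+2}\mu_n\|R_n\|^2\Big)^{1/2}<\infty .\tag{16}$$

So $P_n-P_{n-1}$ is negligible, and $\|P_n-P_\infty\|=o(\tau_n^{-k})$ for a rank-$r$ projector $P_\infty$. Since $\sum\mu_n=\infty$, (16) gives $\liminf\|R_n\|=0$. Therefore $(I-P_\infty)CP_\infty=0$.

**Step 4 (size of the factor).** For large $n$ we have $PCP\succeq c_0P$ with $c_0>0$. Since $M$ is bounded below,

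$$\mathbb E_{n-1}[q_nq_n^\top]=L^*NCNL\succeq c_0M(M+\lambda I)^{-2}\succeq c_1M^{-1}$$

for some $c_1>0$. By (6), $M_n=M+2\lambda\mu_n\mathbb E_{n-1}[q_nq_n^\top]+\text{negl.}$ Adding the tail of the negligible series to $M_n$ gives matrices $\hat M_n=M_n+o(1)$ with

$$\hat M_n\succeq\hat M_{n-1}+c_2\mu_n\hat M_{n-1}^{-1}$$

for large $n$, where $c_2>0$. The map $m\mapsto m+c_2\mu_n/m$ is eventually increasing on the spectrum of $\hat M_{n-1}$. So the square of the least eigenvalue grows by at least $2c_2\mu_n$ per step. With (7), all eigenvalues of $M_n$ are of exact order $s_n^2$.

**Step 5 (shape of the factor).** By (2) and (16),

$$L_n=L+\mu_n(R_n+\lambda NC)NL+\text{negl.}=L+\lambda\mu_nNCNL+\text{negl.}$$

Add the tail of the last negligible series to $L_n$, apply $P_\infty$, and divide by $s_n$. Call the result $Z_n$. Then $Z_n-L_n/s_n=o(\tau_n^{-k})$ for all $k$. By Step 4, $Z_n$ eventually stays in a compact set of invertible maps from $\mathbb R^r$ onto the range of $P_\infty$. On that range, put $W=ZZ^*$ and

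$$\Psi(Z)=\tfrac12\operatorname{tr}(CW^{-1}+W-2C^{1/2})=\tfrac12\|(W-C^{1/2})W^{-1/2}\|^2 .$$

Then $\nabla\Psi=W^{-1}(W^2-C)W^{-1}Z$. Since $W^2-C=W(W-C^{1/2})+(W-C^{1/2})C^{1/2}$, we have $\|\nabla\Psi\|^2\asymp\Psi$ on the compact set.

Let $\vartheta_n=\mu_n/(4\tau_n)=\lambda\mu_n/s_n^4$. We have $s_{n-1}/s_n=1-\vartheta_n+O(\vartheta_n^2)$ and $s_{n-1}^2N=(Z_{n-1}Z_{n-1}^*)^\dagger+O(\tau_n^{-1/2})$. Hence

$$Z_n=Z_{n-1}-\vartheta_n\big(\nabla\Psi(Z_{n-1})+O(\tau_n^{-1/2})\big).$$

Taylor's formula gives $\Psi(Z_n)\le(1-c_3\vartheta_n)\Psi(Z_{n-1})+O(\vartheta_n/\tau_n)$ with $c_3>0$. For $c_4=\min\{c_3/5,1/2\}$, the increments of $\tau_n^{c_4}\Psi(Z_n)$ are eventually at most $O(\mu_n\tau_n^{-3/2})$, which is summable. Thus $\Psi(Z_n)=O(\tau_n^{-c_4})$, and $\sum\|Z_n-Z_{n-1}\|<\infty$. The limit $\Lambda_\infty$ satisfies $\Psi(\Lambda_\infty)=0$, that is, $\Lambda_\infty\Lambda_\infty^*=C^{1/2}P_\infty$. This gives the first relation in (4).

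**Step 6 (the gradient).** Write $N_n=P_n(L_nL_n^*+\lambda I)^{-1}P_n$. Step 5 gives

$$s_n^2N_n\to C^{-1/2}P_\infty .\tag{17}$$

By (13), $\nabla F_n(L_n)=-(I-P_n+\lambda N_n)\hat C_nN_nL_n+\lambda L_n/n$. The quantities $\hat C_n-C$, $(I-P_n)CP_n$ and $L_n/n$ are all $o(\tau_n^{-k})$ for every $k$. Hence

$$\nabla F_n(L_n)=-\lambda s_n^{-3}(\Lambda_\infty+o(1)).$$

Since $\|\Lambda_\infty\|^2=S_\infty$, this is the second relation in (4). ∎

### C. Amplification of a single-sample perturbation

Assume (A1)–(A4). Then $\Gamma_n=O(n)$, so Proposition 1(ii) applies and $\mu_n=n^{-1+o(1)}$. Define

$$\Lambda_n=\frac{L_n}{s_n},\quad \eta_n=\frac{\mu_n}{s_ns_{n-1}},\quad t_n=\sum_{\nu=2}^n\eta_\nu\sim\sqrt{\frac{\tau_n}\lambda},\quad \lambda_n=\frac\lambda{s_{n-1}^2},\quad Y_n=\Pi_n\phi_n\phi_n^*\Pi_n,$$

$$\mathcal G(\Lambda,\zeta)[Y]=\big(I-\Lambda(\Lambda^*\Lambda+\zeta I)^{-1}\Lambda^*\big)Y\Lambda(\Lambda^*\Lambda+\zeta I)^{-1}.$$

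The map $\mathcal G(\Lambda,\zeta)$ is linear in $Y$. In the induced norm it depends smoothly on $(\Lambda,\zeta)$, with bounded first and second derivatives near $(\Lambda_\infty,0)$. Recursion (2) reads

$$\Lambda_n=\bar\rho_n\Lambda_{n-1}+\eta_n\mathcal G(\Lambda_{n-1},\lambda_n)[Y_n],\qquad \bar\rho_n=\rho_ns_{n-1}/s_n=1-o(\eta_n).\tag{18}$$

By (A2) and the martingale bound, the partial sums of $Y_n-C$ are $O(n^{1-\omega+o(1)})$. Since $\eta_n$ decreases, Abel summation over dyadic blocks gives

$$T_n:=\sum_{\nu>n}\eta_\nu(Y_\nu-C)=O(n^{-\omega+o(1)}).$$

These tails will be added to the state to remove the noise, as in the perturbed-state method [19].

Let $Q=I-P_\infty$. Because $Q$ commutes with $C$,

$$Q\,\mathcal G(\Lambda,\zeta)[C]=\mathcal A(\Lambda,\zeta)(Q\Lambda),\tag{19}$$

where $\mathcal A(\Lambda,\zeta)X=CXH-XH\Lambda^*C\Lambda H$ and $H=(\Lambda^*\Lambda+\zeta I)^{-1}$. Put $G=\Lambda_\infty^*\Lambda_\infty$. Then $\Lambda_\infty^*C\Lambda_\infty=G^3$, and the limiting operator is

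$$\mathcal AX=CXG^{-1}-XG,$$

which is self-adjoint on $\{X:QX=X\}$.

Let $\beta$ be the least eigenvalue of $C$ on the range of $P_\infty$, with unit eigenvector $u$. Let $\sigma_+$ be the largest eigenvalue on the range of $Q$, with unit eigenvector $v$. The eigenvalues of $\mathcal A$ are the numbers $(\sigma'-\beta')/\sqrt{\beta'}$, where $\sigma'$ and $\beta'$ are eigenvalues of $C$ on the ranges of $Q$ and $P_\infty$, respectively. The largest is

$$\alpha=(\sigma_+-\beta)/\sqrt\beta .$$

A unit eigenvector for it is $v\bar u^\top$, where $\bar u=\beta^{-1/4}\Lambda_\infty^*u$. Since $C$ is compact, the rest of the spectrum lies below some $\alpha_2<\alpha$. Let $E$ be the eigenprojection of $\mathcal A$ for $\alpha$.

**Lemma 2.** *For almost every outcome the following holds. Let $c\ge0$ satisfy $c>-\alpha$, and put $w_n=e^{-ct_n}$. Suppose that $w_n\ge n^{-\omega'}$ for some $\omega'<\omega$ and all large $n$. Let $P_n^{(k)}$ denote the projectors obtained when $\phi_k$ is replaced by a vector $\phi_k'$ of norm at most one. Then there is no infinite set of indices $k$ along which both*

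$$\liminf_k\big|\langle v,(\phi_k'\phi_k'^*-\phi_k\phi_k^*)u\rangle\big|>0\tag{20}$$

*and*

$$\sup_{n\ge k}\frac{\|P_n-P_\infty\|+\|P_n^{(k)}-P_\infty\|}{w_n}\to0.\tag{21}$$

*Proof:* Suppose that such a set exists, and mark the perturbed run with primes. Normalize it by the same $s_n$, and put

$$\Lambda_n'=L_n'/s_n,\qquad\Delta_n=\Lambda_n'-\Lambda_n,\qquad y_n=\mu_n'/\mu_n-1,\qquad \ell_n=\|\Delta_n\|+|y_n| .$$

Small numbers $\chi,\varepsilon\in(0,1/2)$ will be chosen below. Constants $K$ do not depend on $k,n,\chi,\varepsilon$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $n\ge k$.

**Step 1 (the difference recursion).** Let $n>k$ and $\ell_{n-1}\le\varepsilon$. We have

$$y_n=(1-\gamma_n'\mu_n')y_{n-1}+\mu_n'(\gamma_n-\gamma_n'),$$

where $\mu_n'\le K\mu_n$ and, by (A4), $|\gamma_n-\gamma_n'|\le Ks_{n-1}^{-2}\|\Delta_{n-1}\|$. Hence

$$|y_n|\le|y_{n-1}|+K\eta_n\|\Delta_{n-1}\|,\qquad|y_n-y_{n-1}|\le K\mu_n\ell_{n-1}.\tag{22}$$

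Let $J_n=(1+y_n)\mathcal G(\Lambda_{n-1}',\lambda_n)-\mathcal G(\Lambda_{n-1},\lambda_n)$. By (18),

$$\Delta_n=\bar\rho_n\Delta_{n-1}+\eta_nJ_n[Y_n]+O(\mu_n|y_n|/n).$$

Smoothness gives $\|J_n\|\le K\ell_{n-1}$. So $\|\Delta_n-\Delta_{n-1}\|\le K\mu_n\ell_{n-1}$, and $\ell_n\le2\ell_{n-1}$ for large $k$. Both $\Lambda_n$ and $\lambda_n$ have increments $O(\mu_n)$, so the bound on second derivatives gives $\|J_{n+1}-J_n\|\le K\mu_n\ell_{n-1}$.

Define $\hat\Delta_n=\Delta_n+J_{n+1}[T_n]$. The hypothesis on $w_n$ gives $\|\hat\Delta_n-\Delta_n\|=o(w_n)\ell_n$. Since $T_{n-1}=T_n+\eta_n(Y_n-C)$ and $\mu_n=\eta_nn^{o(1)}$,

$$\hat\Delta_n-\hat\Delta_{n-1}=\eta_nJ_n[C]+(\bar\rho_n-1)\Delta_{n-1}+o(\eta_nw_n)\ell_{n-1}.$$

By (21), $\|Q\Lambda_{n-1}\|=o(w_n)$. So (19) gives

$$QJ_n[C]=\mathcal A(Q\Delta_{n-1})+O(\varepsilon+o(1))\|Q\Delta_{n-1}\|+o(w_n)\ell_{n-1}.$$

Furthermore, $\mathcal G(\Lambda,0)[C]=0$ whenever $\Lambda$ has the same range as $P_\infty$. Its derivative at $\Lambda_\infty$ therefore depends only on the $Q$-component of the direction. Hence

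$$\|J_n[C]\|\le K\|Q\Delta_{n-1}\|+K(\varepsilon+o(1))\ell_{n-1}.$$

**Step 2 (cone inequalities).** Put

$$p_n=\|EQ\hat\Delta_n\|,\qquad m_n=\|(I-E)Q\hat\Delta_n\|+w_n\big(\chi\|P_\infty\hat\Delta_n\|+\chi^2|y_n|\big).$$

For large $k$, depending on $\chi$, each of $\|Q\Delta_n\|$, $\chi w_n\|\Delta_n\|$ and $\chi^2w_n\ell_n$ is at most $2(p_n+m_n)$. Insert this into the estimates of Step 1, and use $w_n=e^{-c\eta_n}w_{n-1}$. With $\alpha'=\max\{\alpha_2,-c\}<\alpha$, we obtain

$$
\begin{aligned}
p_n&\ge(1+\alpha\eta_n)p_{n-1}-\iota\eta_n(p_{n-1}+m_{n-1}),\\
m_n&\le(1+\alpha'\eta_n)m_{n-1}+\iota\eta_n(p_{n-1}+m_{n-1}),
\end{aligned}\tag{23}
$$

where $\iota=K\big(\chi+\chi^{-2}(\varepsilon+o(1))\big)$.

**Step 3 (the initial perturbation).** The two runs agree before time $k$. Both $\|q_k\|^2$ and $\|q_k'\|^2$ are $O(s_k^{-2})$. Hence $|y_k|\le K\eta_k$, and

$$\Delta_k=\eta_k\big(Q(Y_k'-Y_k)\Lambda_\infty G^{-1}+o(1)\big).$$

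By (A2), $\Pi_ku\to u$ and $\Pi_kv\to v$. Therefore

$$\langle v\bar u^\top,\hat\Delta_k\rangle=\eta_k\big(\beta^{-1/4}\langle v,(\phi_k'\phi_k'^*-\phi_k\phi_k^*)u\rangle+o(1)\big).$$

By (20), $p_k\ge\eta_k/K$. Also $\ell_k\le K\eta_k$. So $m_k\le K_0p_k$ for large $k$, with $K_0>0$ independent of $k,\chi,\varepsilon$.

**Step 4 (contradiction).** Choose $\chi$ small, then $\varepsilon$ small, and then $k$ large, so that

$$\iota(1+K_0)^2\le K_0(\alpha-\alpha'),\qquad\iota(1+K_0)\le(\alpha+c)/2 .$$

Suppose that $\ell_{n-1}\le\varepsilon$ and $m_{n-1}\le K_0p_{n-1}$, as is the case for $n-1=k$. Then (23) gives

$$m_n\le K_0p_n,\qquad\frac{p_n}{w_n}\ge\Big(1+\frac{\alpha+c}3\eta_n\Big)\frac{p_{n-1}}{w_{n-1}} .$$

On the other hand, $\ell_n\le2\varepsilon$, so

$$p_n\le\|Q\Lambda_n'\|+\|Q\Lambda_n\|+o(w_n)\le K\big(\|P_n^{(k)}-P_\infty\|+\|P_n-P_\infty\|\big)+o(w_n).$$

By (21), $p_n/w_n=o(1)$. Thus $\ell_n\le2\chi^{-2}(1+K_0)p_n/w_n\le\varepsilon$ for large $k$, and the induction continues for all $n$. The ratio $p_n/w_n$ is then bounded. It also tends to infinity, because $\sum\eta_n=\infty$. This is a contradiction. ∎

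### D. Proof of Proposition 2

**Step 1 (resampling).** Let $\{\phi_k'\}$ be an independent copy of the stream. Let $Z$ be a measurable function of the stream with values in a separable Banach space, and let $Z^{(k)}$ be its value when $\phi_k$ is replaced by $\phi_k'$. Then $Z^{(k)}\to Z$ in probability.

To see this, take a function $Z_0$ of finitely many data with $\Pr(\|Z-Z_0\|>\epsilon)<\epsilon$. For large $k$, the pairs $(Z^{(k)},Z_0)$ and $(Z,Z_0)$ have the same law. Hence $\Pr(\|Z^{(k)}-Z\|>2\epsilon)<2\epsilon$.

Choose a deterministic subsequence $k_j$ along which the convergence is almost sure. The pairs $(\phi_{k_j},\phi_{k_j}')$ are i.i.d., and $\mathcal H^2$ has a countable base. So almost surely they visit *every* open set of positive probability infinitely often.

If $u,v$ are eigenvectors with different eigenvalues, then $\langle\phi,u\rangle\langle\phi,v\rangle$ has mean zero, and by (A5) it is not constant. Thus, almost surely and simultaneously for all such $u,v$, condition (20) holds along some subsequence of $\{k_j\}$.

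**Step 2 (the limit is principal).** Apply Step 1 to $Z=(P_n)_n$, in the separable space of convergent Hilbert–Schmidt sequences with the supremum norm. Then (21) holds along $k_j$ with $w_n=1$. If $P_\infty$ is not principal, then $\sigma_+>\beta$, and so $\alpha>0$. This contradicts Lemma 2 with $c=0$. Hence $P_\infty$ is almost surely principal, and $S_\infty=S$.

**Step 3 (the cost).** Since $L_n(M_n+\lambda I)^{-1}L_n^*=P_n-\lambda N_n$, relation (3) and Proposition 1 give

$$F_n(L_n)-\inf F_n=\frac\lambda2\operatorname{tr}(CN_n)+o(\tau_n^{-1}).$$

By (17), this is asymptotic to $\lambda S/(2s_n^2)$, which is (5). ∎

### E. Proof of Proposition 3

**Step 1 (time scales).** Under (R1), relation (6) and Lemma 1 give

$$\operatorname{tr}M_n=2\lambda\sum_{\nu=2}^n\mu_\nu\|q_\nu\|^2+O(1)=\frac{2\lambda}a\sum_{\nu=2}^n\frac{\gamma_\nu}{\Gamma_\nu}+O(1)=\frac{2\lambda}a\log\Gamma_n+O(1).$$

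Here $\log\Gamma_n\sim\log n$, and $\operatorname{tr}M_n\sim2S\sqrt{\lambda\tau_n}$ by Proposition 2. Hence, with or without a gap,

$$t_n\sim\sqrt{\tau_n/\lambda}\sim\frac{\log n}{aS}.\tag{24}$$

Under (R2), $t_n\sim\sqrt{\log n/(\lambda\gamma)}$. Under (R3), $\tau_n\sim\frac13\log^3n$ and $n\eta_n\to\infty$.

**Step 2 (upper bounds).** With a gap, $P_\infty=P_*$ and $\alpha=-g$. Moreover, $\|P_n-P_*\|\asymp\|Q\Lambda_n\|$. Put $X_n=Q\Lambda_n+Q\,\mathcal G(\Lambda_n,\lambda_{n+1})[T_n]$. By (18) and (19),

$$\|X_n\|\le\big(1-(g-o(1))\eta_n\big)\|X_{n-1}\|+n^{-1-\omega+o(1)} .$$

Let $w_n$ satisfy $w_n\ge(1-c\eta_n)w_{n-1}$ and $w_n\ge n^{-\omega'}$ for large $n$, where $c<g$ and $\omega'<\omega$. The increments of $\|X_n\|/w_n$ are then bounded above by a summable sequence. Hence $\|P_n-P_*\|=O(w_n)$. The upper bounds follow from these choices:

- under (R1), $w_n=e^{-ct_n}$ with $0<c<\min\{g,aS\omega\}$;
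- under (R2), $w_n=e^{-ct_n}$ with $0<c<g$;
- under (R3), $w_n=n^{-\omega'}$ with $0<\omega'<\omega$.

**Step 3 (the contraction is not faster).** Consider (R2), or (R1) with $g/(aS)<1/2$. Let $\bar t_n$ be the deterministic equivalent of $t_n$ found in Step 1. Take $g<c<\bar c$, with $c<aS/2$ in the case of (R1). Then $w_n=e^{-ct_n}$ meets the hypotheses of Lemma 2.

Let $\Omega_0$ be the event that $e^{\bar c\bar t_n}\|P_n-P_*\|\to0$. Apply Step 1 of Appendix D to

$$Z=\Big(\mathbf 1_{\Omega_0},\ \mathbf 1_{\Omega_0}\big(e^{\bar c\bar t_n}(P_n-P_*)\big)_n\Big),$$

whose second component is a null sequence. On $\Omega_0$, the perturbed streams lie in $\Omega_0$ for all large $j$. Condition (21) then holds along $k_j$, because $e^{-\bar c\bar t_n}=O(w_n)$. Since (20) holds along a subsequence, Lemma 2 forces $\Pr(\Omega_0)=0$. Letting $\bar c\downarrow g$ along a sequence gives $\limsup_n\log\|P_n-P_*\|/\bar t_n\ge-g$.

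**Step 4 (the noise floor).** It remains to show that the exponent cannot exceed $1/2$. Let $\pi_n=\langle u_{r+1},P_nu_r\rangle$. Let $\xi_n$ be $\langle u_{r+1},(h_nz_n^*+z_nh_n^*)u_r\rangle$ minus its conditional mean. By (8), (10) and the boundedness of $\gamma_n$,

$$\Gamma_{n-1}(\pi_n-\pi_{n-1})=\xi_n+O(\|P_{n-1}-P_*\|)+O(\mu_n).$$

Suppose that $\|P_n-P_*\|=O(n^{-1/2-\epsilon})$ for some $\epsilon\in(0,1/2)$. Then $\pi_n$ obeys the same bound, and summation by parts gives $\sum_{\nu=2}^n\xi_\nu=O(n^{1/2-\epsilon})$.

The $\xi_n$ are bounded martingale differences. By (17) and (A5),

$$s_{n-1}^4\,\mathbb E_{n-1}\xi_n^2\to\sigma_r^{-1}\,\mathbb E\big[\langle\phi,u_r\rangle^2\langle\phi,u_{r+1}\rangle^2\big]>0 .$$

So their cumulative conditional variance $\mathcal V_n$ is $n^{1-o(1)}$. For a martingale with bounded increments and $\mathcal V_n\to\infty$, the law of the iterated logarithm [20] gives

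$$\limsup_n\frac{\sum_{\nu=2}^n\xi_\nu}{\sqrt{2\mathcal V_n\log\log\mathcal V_n}}=1\quad\text{almost surely}.$$

The supposed bound therefore has probability zero. Together with Steps 2 and 3, this proves all three relations. ∎
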